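\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\def\A{{\bf A}}\def\B{{\bf B}}\def\D{{\bf D}}\def\I{{\bf I}}\def\O{{\bf O}}
\def\V{\hat{\bf V}}\def\bp{{\bf\Psi}}\def\bL{{\bf\Lambda}}
\def\tr{{\rm tr}}\def\var{{\rm Var}}\def\cd{\stackrel{d}{\to}}

\title{\bf Max-Type Sphericity Tests Given the Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-type sphericity statistics are invariant under rotations, and max-type statistics are not. We ask for the null law of a max-type statistic given all invariant statistics. This is the law of the largest entry of a randomly rotated $p\times p$ matrix with prescribed eigenvalues. We find all its limits, with no assumption on the spectrum. Let $\lambda_k$ be the eigenvalues, centered, scaled to have unit sum of squares, and ordered by decreasing modulus. A Gumbel limit exists if and only if $\sum_{k\ge2}\lambda_k^2/(\lambda_1^2-\lambda_k^2)\to\infty$. The other limits form an explicit family with tails of order $ye^{-y}$. The customary critical values are correct if and only if $\log^2p\sum_k\lambda_k^4\to0$, and then the maximum is asymptotically independent of every invariant statistic. As an application, we construct a spatial-rank max-type test that is valid for arbitrary spherical laws exactly when $\log^2p=o(n)$.
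\end{abstract}

\section{Introduction}

Most tests of sphericity measure the Frobenius distance between a scatter matrix and a multiple of the identity. John (1971) used the sample covariance matrix, and Ledoit and Wolf (2002) and Wang and Yao (2013) carried his test to high dimensions. For heavy-tailed data, Zou et al.\ (2014) used spatial signs and Feng and Liu (2017) used spatial ranks. These sum-type tests are designed for departures spread over many entries.

To detect sparse departures, Zhao, Yang, Feng and Wang (2024), called ZYFW below, introduced the largest standardized entry of the sample covariance matrix and of the spatial-sign covariance matrix. They state a Gumbel limit for each under $\log^5(p^2n)=o(n)$. They combine each with a sum-type test, using asymptotic independence when $p/n\to c$ or $p=O(n^2)$, respectively. Each matrix is treated by its own Gaussian approximation, and a spatial-rank version is left open. In their simulations, the covariance-based maximum has size 100\% under two non-Gaussian spherical laws.

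These statistics have an unusual feature: the hypothesis does not depend on the coordinates, but the maximum does. Under sphericity, the eigenvectors of every equivariant scatter matrix are uniformly distributed and independent of its eigenvalues. The estimator, the radial law and the sample size can therefore affect the maximum only through the eigenvalues. This suggests a question. \emph{What is the law of the max-type statistic given the eigenvalues, and for which eigenvalues is it Gumbel?}

We answer this question for every sequence of spectra. There are two distinct thresholds. One decides whether the limit is of Gumbel type, and a much stricter one decides whether the customary constants are correct. Checking the validity of a max-type test, and its independence from all sum-type tests, then reduces to bounding one ratio of traces. We carry this out for spatial ranks and for the spherical simulation models of ZYFW.

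The closest earlier results are as follows. For matrices with prescribed eigenvalues, Meckes and Meckes (2020) proved Wasserstein approximations for collections of entries; these do not reach the extremes of all entries. Erd\H{o}s and McKenna (2024) compared the largest \emph{diagonal} entry with its Gaussian analogue when the rank is $O(p^{1/2-\epsilon})$, and found Gumbel and Weibull limits. We treat all entries at every rank. The maximum then lies off the diagonal, where entries remain dependent even in the Gaussian analogue. For sample correlations, the Gumbel law is due to Jiang (2004), and Cai and Jiang (2012) found that its constants change at $\log p\asymp\sqrt n$. For the diameter of a point cloud in fixed dimension, the distinction between a simple and a multiple top eigenvalue appears in Matthews and Rukhin (1993) and Demichel et al.\ (2015). Our first threshold is a dimension-free counterpart of that distinction for indefinite bilinear forms. See Heiny et al.\ (2026) for related maxima of Gaussian fields and interpoint distances.

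Section 2 gives the procedures and the main theorems. Section 3 applies them to the simulation models of ZYFW, and Section 4 concludes. All proofs are in the Appendix.

\section{Test Procedures}

Let $X_1,\dots,X_n$ be i.i.d.\ in $\mathbb R^p$. The null hypothesis $H_0$ is that, for some unknown $\theta$, the law of $X_1-\theta$ is invariant under orthogonal transformations. No moments are assumed. Limits are taken as $p\to\infty$, possibly along a subsequence, and both $n$ and the law may depend on $p$. We write $L=\log p$.

Let $\V$ be a symmetric matrix statistic that becomes $\O\V\O^T$ when every $X_i$ is replaced by $\O X_i+v$, for $\O$ orthogonal and $v\in\mathbb R^p$. Put
\[
\B=\V-p^{-1}\tr(\V)\I_p,\qquad \A=\B/\|\B\|_F .
\]
We assume $P(\B={\bf 0})\to0$ and ignore this event. With $\bar p=p(p+1)/2$, define
\[
M=p\max\Big\{\max_{i<j}|A_{ij}|,\ \max_i|A_{ii}|/\sqrt2\Big\},\qquad
T_M=M^2-2\log\bar p+\log\log\bar p .
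\]
The test rejects when $T_M>q_\alpha$, the $1-\alpha$ quantile of $G(x)=\exp(-\pi^{-1/2}e^{-x/2})$. For the spatial-sign covariance matrix, replacing $\|\B\|_F^2$ by its approximate null value $1/n$ gives the statistic $T_{SM}$ of ZYFW, up to a factor $1+O(1/p)$ in $M^2$.

Let $\D={\rm diag}(\lambda_1,\dots,\lambda_p)$ contain the eigenvalues of $\A$, so that
\begin{equation}\label{norm}
\sum_k\lambda_k=0,\qquad\sum_k\lambda_k^2=1,\qquad|\lambda_1|\ge\dots\ge|\lambda_p| .
\end{equation}
Let $\mathcal I$ be the $\sigma$-field of events invariant under translations and orthogonal transformations of the sample. The matrix $\D$ and all the sum-type statistics cited above are $\mathcal I$-measurable. Under $H_0$, rotating the sample about $\theta$ by an independent Haar matrix preserves its law and fixes all invariant statistics. Hence, given $\mathcal I$, the matrix $\A$ has the law of $\O^T\D\O$ with $\O$ Haar orthogonal. We denote this law by $P_\D$. This classical fact underlies rotation tests (Langsrud, 2005).

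\subsection{Max-type statistics with given eigenvalues}

In this subsection $\D=\D_p$ is any deterministic sequence satisfying (\ref{norm}), and $M$ is distributed under $P_\D$. Let $g_1,\dots,g_p$ be independent $N(0,\I_p)$ vectors, and set
\[
M^*=\max_{i<j}|g_i^T\D g_j|,\qquad
K(s)=-\frac12\sum_k\log(1-s^2\lambda_k^2),\qquad
\tau=\min_{0<s<1/|\lambda_1|}\frac{2L+K(s)}s .
\]
Let $s_*$ be the minimizer.

\begin{theorem}\label{th1}
For every sequence $\D$,
\[
\sup_t|P_\D(M\le t)-P(M^*\le t)|\to0,
\]
and $M/\tau\to1$ in probability. The probability that $M$ is attained on the diagonal tends to zero.
\end{theorem}

The value $\tau$ ranges from $2\sqrt L$ to $(2+o(1))L$. The diagonal terms, which ZYFW include to detect unequal variances, are asymptotically negligible under $H_0$ over this whole range.

To describe the fluctuations, let $\zeta$ be standard normal, and define $z$ and $\rho$ by
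\[
P(|\zeta|>z)=P(\|\D g_1\|>\rho)=1/p .
\]
Let $b$ solve $\mu(b,\rho)=1$, where
\[
\mu(t,r)=\binom p2P\big(|g_1^T\D g_2|>t,\ \|\D g_1\|\le r,\ \|\D g_2\|\le r\big).
\]
The two thresholds are expressed through
\[
\gamma=\sum_{k\ge2}\frac{\lambda_k^2}{\lambda_1^2-\lambda_k^2}\in(0,\infty],\qquad
\kappa=\sum_k\lambda_k^4 .
\]
If $\gamma$ is bounded, then along a subsequence there are numbers $a_k$ and $\sigma\ge0$, with $|a_2|<1$, such that
\begin{equation}\label{sub}
\lambda_k/\lambda_1\to a_k\quad(k\ge2),\qquad\lambda_1^{-2}\to1+\sum_{k\ge2}a_k^2+\sigma^2 .
\end{equation}

\begin{theorem}\label{th2}
(a) If $\gamma\to\infty$, then $P_\D\{s_*(M-b)\le y\}\to\exp(-e^{-y})$ for every $y$.

(b) If $\gamma$ is bounded and (\ref{sub}) holds, then
\[
\frac M{|\lambda_1|}-z^2\ \cd\ H=\sup_{i<j}\Big\{-\log(\Gamma_i\Gamma_j)+\sum_{k\ge2}a_k\eta_{ik}\eta_{jk}+\sigma\xi_{ij}\Big\}.
\]
Here $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$, and the $\eta_{ik},\xi_{ij}$ are independent standard normal variables, independent of that process. Moreover, $P(H>y)\asymp ye^{-y}$ as $y\to\infty$.

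Consequently, some affine normalization of $M$ has a Gumbel limit if and only if $\gamma\to\infty$.
\end{theorem}

Every sequence has a subsequence covered by (a) or (b). Theorem \ref{th2} therefore lists all nondegenerate limits, up to location and scale. The next theorem says when the customary constants apply.

\begin{theorem}\label{th3}
Fix $x\in\mathbb R$.

(a) If $\kappa L^2\to0$, then $P_\D(T_M\le x)\to G(x)$.

(b) If $\liminf\kappa L^2>0$, then $\limsup P_\D(T_M\le x)<G(x)$.

(c) If $\kappa L^2\to\infty$, then $P_\D(T_M\le x)\to0$.
\end{theorem}

For example, let $\V$ be a uniformly random projection of rank $k\le p/2$, so that $\kappa\asymp1/k$. For $k=1$ the limit is $-\log(\Gamma_1\Gamma_2)$. For every $k\ge2$, fixed or growing, it is Gumbel. The customary constants are correct only when $k/\log^2p\to\infty$.

\subsection{Adaptive test procedures}

We return to data, so that $\kappa=\tr(\B^4)/\tr^2(\B^2)$ is an observable random variable.

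\begin{theorem}\label{th4}
Under $H_0$, we have $\liminf P(T_M>q_\alpha)\ge\alpha$ for every $\alpha\in(0,1)$, and the following are equivalent:

(i) $\kappa\log^2p\to0$ in probability;

(ii) $P(T_M>q_\alpha)\to\alpha$ for some $\alpha\in(0,1)$;

(iii) $\sup_{\mathcal E\in\mathcal I}\sup_x|P(\mathcal E\cap\{T_M\le x\})-P(\mathcal E)G(x)|\to0$.
\end{theorem}

Thus correct size at one level already implies asymptotic independence from all invariant statistics jointly. Suppose (i) holds, and let $p_S$ be any invariant, asymptotically uniform $p$-value. It may come from a sum-type test, a likelihood ratio test or a largest-root test. Then $p_S$ and $p_M=1-G(T_M)$ converge to independent uniform variables. Hence the Cauchy combination $\frac12\cot(\pi p_S)+\frac12\cot(\pi p_M)$ of Liu and Xie (2020) is asymptotically standard Cauchy, with no further condition on $(n,p)$.

\subsection{A spatial-rank test procedure}

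Let $X_i=\theta+\bL^{1/2}\varepsilon_i$, where $\bL$ is positive definite with trace $p$, and $\varepsilon_i$ is spherical with $P(\varepsilon_i=0)=0$. Put $\bp=\bL-\I_p$. Let $T_{RM}$ be the statistic $T_M$ computed from the spatial Kendall's tau matrix
\[
\V=\binom n2^{-1}\sum_{i<j}U_{ij}U_{ij}^T,\qquad U_{ij}=\frac{X_i-X_j}{\|X_i-X_j\|}.
\]
It needs no estimate of $\theta$ or of any functional of the radial law.

\begin{theorem}\label{th5}
The following hold for every sequence of radial laws.

(a) If $\bL=\I_p$, then $T_{RM}\cd G$ if and only if $\log^2p/n\to0$. In that case $T_{RM}$ satisfies Theorem \ref{th4}(iii).

(b) If $n\to\infty$, $\tr(\bp^2)=O\{\min(p,p^2/n)\}$ and $\max_{k,l}|\Psi_{kl}|\sqrt{n/\log p}\to\infty$, then $P(T_{RM}>q_\alpha)\to1$.
\end{theorem}

This gives the spatial-rank max-type test that ZYFW asked for. Combining it with a test of Feng and Liu (2017), wherever the latter is valid, gives the adaptive version. Part (b) has the detection rate $\sqrt{\log p/n}$ stated by ZYFW for their max-type tests. Its trace condition includes their alternatives with $\tr(\bp^2)=O(p/n)$.

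\section{The Simulation Models}

The three spherical null models simulated by ZYFW have the form $X_i=\theta+\sqrt{w_i}\,Z_i$. Here $Z_i\sim N(0,\I_p)$ and $w_i>0$ are independent, and the law of $w_i$ is fixed. It is constant in Scenario I, proportional to $1/\chi^2_3$ in Scenario II, and two-valued in Scenario III. We analyze these models theoretically and report no new simulations.

\begin{theorem}\label{th6}
Let $\V$ be the sample covariance matrix, and let $p/n\to c\in(0,\infty)$.

(a) If $Ew_1^{2+\epsilon}<\infty$ for some $\epsilon>0$, then (i)--(iii) of Theorem \ref{th4} hold.

(b) For the multivariate $t_\nu$ law with $2<\nu<4$, we have $M/|\lambda_1|-z^2\cd H$ with $\sigma=0$ and $a_k=(\tilde\Gamma_1/\tilde\Gamma_k)^{2/\nu}$, where $(\tilde\Gamma_k)$ is a further independent unit-rate Poisson process. Moreover, $P(T_M>q_\alpha)\to1$.
\end{theorem}

Scenarios II and III, which both gave size 100\% in ZYFW, are therefore different in kind. In Scenario III, normalizing by $\|\B\|_F$ gives a valid covariance-based test. In Scenario II the conditional law is not Gumbel. There $M/(2\log p)=|\lambda_1|+o_p(1)$, and the proof shows that $|\lambda_1|$ has a nondegenerate limit. To first order the maximum is then a function of the eigenvalues, so independence fails as well.

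\section{Conclusion}

Conditioning on the eigenvalues gives a single null theory for the max-type statistics of all equivariant scatter matrices. The quantity $\gamma$ determines the type of the limit. The quantity $\kappa\log^2p$ determines whether the customary calibration is correct, and a correct calibration implies independence from the sum-type tests. Our results give no rates of convergence, and $b$ is specified by an equation rather than in closed form. They do not cover non-Gaussian independent component models, which are not rotation invariant.

\section{Appendix}

\subsection{Preliminaries}

Write $Y=g_1^T\D g_2$, $R_i=\|\D g_i\|$, $\rho_x=\rho(1+x/z^2)$ and $t_u=z\rho_u$. Positive constants $c,C$ do not depend on $p$. We use $P(|\zeta|>y)\le e^{-y^2/2}$, $z^2\le2L$, $z^2\sim2L$, and
\begin{equation}\label{mills}
pP(|\zeta|>z+u/z)\to e^{-u}\quad\text{locally uniformly in }u.
\end{equation}
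Since $R_1\ge|\lambda_1g_{11}|$, we have $\rho\ge|\lambda_1|z$. Since $ER_1^2=1$ and $ER_1^4\le3$, the Paley--Zygmund inequality gives $\rho\ge1/2$ for large $p$.

We need the S-inequality of Lata{\l}a and Oleszkiewicz (1999). If $S$ is closed, convex and symmetric with $P(g_1\in S)=P(|\zeta|\le y)$, then $P(g_1\in aS)\ge P(|\zeta|\le ay)$ for $a\ge1$, and the reverse inequality holds for $0\le a\le1$. With (\ref{mills}), this gives for fixed $x\ge0$
\begin{equation}\label{S}
pP(R_1>\rho_x)\le e^{-x}+o(1),\qquad pP(R_1>\rho_{-x})\ge e^x-o(1).
\end{equation}
So, except with probability at most $\exp(-e^x/2)+o(1)$, some $i\le p/2$ has $R_i>\rho_{-x}$. Given $(g_i)_{i\le p/2}$, the variables $g_i^T\D g_j$ with $j>p/2$ are independent $N(0,R_i^2)$. By (\ref{mills}),
\begin{equation}\label{row}
\limsup P(M^*\le t_{-2x})\le2\exp(-e^x/2).
\end{equation}

Let $I_{ij}$ be the indicator of $\{|g_i^T\D g_j|>t,\ R_i\le r,\ R_j\le r\}$. The count $N(t,r)=\sum_{i<j}I_{ij}$ has mean $\mu=\mu(t,r)$. Put $d=d(t,r)=pP(|\zeta|>t/r)$. Then
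\begin{equation}\label{leaf}
E(I_{ij}\mid g_i)\le d/p .
\end{equation}
Each indicator is independent of the family indexed by pairs disjoint from its own. Theorem 1 of Arratia et al.\ (1989) therefore gives $|P(N=0)-e^{-\mu}|\le(b_1+b_2)/\mu$. Here $b_1$ sums $EI_eEI_f$ over intersecting pairs $e,f$, and $b_2$ sums $EI_eI_f$ over distinct intersecting pairs. By (\ref{leaf}), both are at most $2\mu d$. Also $\var N\le\mu+b_2$. Hence
\begin{align}
|P(M^*\le t)-e^{-\mu(t,r)}|&\le4d(t,r)+pP(R_1>r),\label{poi}\\
P(M^*\le t)&\le\{1+2d(t,r)\}/\mu(t,r).\label{second}
\end{align}
Conditioning on an index with $r<R_i\le r'$ gives
\begin{equation}\label{bdry}
0\le\mu(t,r')-\mu(t,r)\le pP(r<R_1\le r')\,d(t,r')\qquad(r\le r').
\end{equation}

Finally, $Ee^{sY}=e^{K(s)}$. Define $Q_s$ by $dQ_s=e^{sY-K(s)}dP$. Under $Q_s$, given $g_1$, the variable $(Y-sR_1^2)/R_1$ is standard normal. When $Y>0$, its square equals $sY(1-v)^2/v$ with $v=sR_1^2/Y$. Therefore, for $t>0$ and $0<\epsilon<1$,
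\begin{equation}\label{tilt}
Q_s\big(Y>t,\ |sR_1^2/Y-1|>\epsilon\big)\le e^{-st\epsilon^2/4}.
\end{equation}
The same bound holds for $R_2$.

\begin{lemma}\label{l1}
We have $2L\le s_*\tau\le4L$, $\tau\ge2\sqrt L$, and $M^*/\tau\to1$ in probability.
\end{lemma}

\noindent{\it Proof.} For $\ell>0$, let $s_\ell$ minimize $\{2\ell+K(s)\}/s$, with minimum $\tau_\ell$. Then $\tau_\ell=K'(s_\ell)$ and $s_\ell\tau_\ell=2\ell+K(s_\ell)$. The power series of $K$ gives $sK'(s)\ge2K(s)\ge s^2$. Thus $2\ell\le s_\ell\tau_\ell\le4\ell$ and $\tau_\ell\ge2\sqrt\ell$. Chernoff's bound gives
\begin{equation}\label{chern}
p^2P(Y>t)\le e^{s_*(\tau-t)},
\end{equation}
so $M^*\le\{1+o_p(1)\}\tau$.

For the lower bound we use the following fact. If $W=\sum_j\omega_j(\zeta_j^2-1)$, with independent standard normal $\zeta_j$, has variance at most 3, then $P(|W|<\epsilon)\ge c_\epsilon>0$ for $0<\epsilon<1$. To see this, separate the at most $2/h^2$ terms with $|\omega_j|>h$. With probability bounded below in terms of $h$ and $\epsilon$, their $\zeta_j^2$ are all so close to 1 that their sum lies in $(-\epsilon/2,\epsilon/2)$. If the remaining sum has variance at most $\epsilon^2/8$, it lies in this interval with probability at least $1/2$. Otherwise the Berry--Esseen theorem gives probability at least $c\epsilon-Ch/\epsilon$. Take $h$ to be a small multiple of $\epsilon^2$.

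Now fix $0<\eta<1/2$, and set
\[
\ell=(1-\eta)L,\quad s=s_\ell,\quad\epsilon=\eta/10,\quad t=(1-\epsilon)\tau_\ell,\quad r^2=(1+\epsilon)^2\tau_\ell/s .
\]
Under $Q_s$, $Y$ is a quadratic form in a centered Gaussian vector, with mean $\tau_\ell$ and variance $K''(s)$. Put $y_k=s^2\lambda_k^2/(1-s^2\lambda_k^2)$. Then $\sum y_k=s\tau_\ell$ and $s^2K''(s)=\sum y_k(1+2y_k)\le3(s\tau_\ell)^2$. By the fact above and (\ref{tilt}), the event $\{|Y/\tau_\ell-1|<\epsilon,\ R_1\le r,\ R_2\le r\}$ has $Q_s$-probability at least $c_\epsilon-o(1)$. On this event $dP/dQ_s\ge e^{-2\ell-4\epsilon L}$. Hence
\[
\mu(t,r)\ge cp^{2\eta-4\epsilon},\qquad d(t,r)\le pe^{-(1-4\epsilon)\ell}\le p^{\eta+4\epsilon}.
\]
By (\ref{second}), $P(M^*\le t)\to0$. Since $\tau_\ell\ge(1-\eta)\tau$ and $\eta$ is arbitrary, the lemma follows. \hfill$\Box$

\begin{lemma}\label{l2}
Fix $k$ and put $\delta=p^{-1/3}$. Any $k$ columns $o_1,\dots,o_k$ of $\O$ can be coupled with $g_1,\dots,g_k$ so that, outside an event of probability $O(e^{-cL^2})$,
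\[
|p\,o_i^T\D o_j-g_i^T\D g_j|\le\delta,\qquad\big|\sqrt p\,\|\D o_i\|-R_i\big|\le\delta\qquad(1\le i,j\le k).
\]
\end{lemma}

\noindent{\it Proof.} Let ${\bf G}=(g_1,\dots,g_k)$ and take $\sqrt p\,(o_1,\dots,o_k)={\bf G}({\bf G}^T{\bf G}/p)^{-1/2}$. By (\ref{norm}), the entries of ${\bf G}^T\D{\bf G}$ have mean zero and variance at most 2. Bernstein's inequality for Gaussian quadratic forms gives three bounds outside an event of the stated probability: these entries are at most $L^2$ in modulus, $R_i\le L$, and ${\bf G}^T{\bf G}/p=\I_k+O(L/\sqrt p)$. Both errors are then $O(L^3/\sqrt p)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

We compare moments of truncated counts, since each moment involves only finitely many columns at a time. Let $M^\circ=p\max_{i<j}|o_i^T\D o_j|$ and $s=s_*$. The law of $M^*$ is continuous. By monotonicity, the uniform comparison for $M^\circ$ will follow if $P(M^*\le t)\to a\in(0,1)$ implies $P(M^\circ\le t)\to a$, for sequences $t$.

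For such a sequence, $t/\tau\to1$ by Lemma \ref{l1}, and eventually $t\ge t_{-C}$ by (\ref{row}). Fix $x>0$. The interval $[\rho_x,\rho_{x+1}]$ has length at least $1/(4L)$ and contains $R_1$ with probability at most $1/p$. It therefore contains an interval $[r-\delta,r+\delta]$ with
\[
pP(|R_1-r|\le\delta)\le C\delta L .
\]
The variable $Y$ is a scale mixture of centered normals, so its density $f$ decreases on $(0,\infty)$. Thus $f(y)\le sP(Y>y-1/s)$ for $y\ge1/s$. By (\ref{chern}) and Lemma \ref{l1},
\[
p^2P\big(\big||Y|-t\big|\le\delta\big)\le C\delta s\,e^{s(\tau-t+\delta)}=p^{-1/3+o(1)} .
\]
Let $N^\pm=N(t\mp\delta,r\pm\delta)$, so that $N^-\le N(t,r)\le N^+$. By (\ref{mills}), $d^+=d(t-\delta,r+\delta)$ is bounded. By (\ref{second}), so is $\mu(t,r)$. The last two displays and (\ref{bdry}) give $E(N^+-N^-)\to0$. In particular, $\mu^+=EN^+$ is bounded.

Expand $(N^+)^k$ as a sum over $k$-tuples of pairs. Group the tuples by the pattern of equalities among their $2k$ indices; there are at most $(2k)^{2k}$ patterns. Each pattern defines a graph. In a component with $v$ vertices, keep a spanning tree, and remove leaves using (\ref{leaf}) until one edge remains. Summed over its at most $p^v$ labelings, this component contributes at most $3\mu^+(d^+)^{v-2}$. Different components are independent, so
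\[
E(N^+)^k\le(Ck)^{2k}\qquad\text{for all }k\ge1,
\]
with $C$ independent of $k$. Since $P(N^+\ne N^-)\to0$, the Cauchy--Schwarz inequality gives $E(N^+)^k-E(N^-)^k\to0$ for each $k$.

Let $N^\circ$ be $N(t,r)$ with $\sqrt p\,o_i$ in place of $g_i$. Apply Lemma \ref{l2} to each term in the expansion of $(N^\circ)^k$. As $p^{2k}e^{-cL^2}\to0$,
\[
E(N^-)^k-o(1)\le E(N^\circ)^k\le E(N^+)^k+o(1).
\]
Every subsequence thus has a further subsequence along which $N^\circ$ and $N(t,r)$ have common limiting moments $m_k\le(Ck)^{2k}$. These satisfy $\sum m_k^{-1/(2k)}=\infty$, which is Carleman's condition for uniqueness of a law on $[0,\infty)$. Both counts are integer valued, so $P(N^\circ=0)-P\{N(t,r)=0\}\to0$. By (\ref{S}) and Lemma \ref{l2}, removing the truncation at $r$ changes each probability by at most $e^{-x}+o(1)$. Letting $x\to\infty$ proves the comparison for $M^\circ$. In particular, $M^\circ/\tau\to1$ in probability.

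It remains to bound the diagonal. Let $\phi(y)=-\log(1-y)-y=\sum_{j\ge2}y^j/j$. Grouping the terms $j=2m$ and $j=2m+1$ gives, for $0\le y<1$,
\[
\phi(3y/4)\le\frac9{16}\cdot\frac74\sum_{m\ge1}\frac{y^{2m}}{2m}\le-\frac12\log(1-y^2).
\]
Since $\tr\D=0$ and $\phi(-y)\le\phi(y)$,
\[
\log E\exp\big(\pm\tfrac38s\,g_1^T\D g_1\big)=\tfrac12\sum_k\phi\big(\pm\tfrac34s\lambda_k\big)\le K(s)/2 .
\]
As $L+K(s)/2=s\tau/2$, we obtain $pP(|g_1^T\D g_1|>1.36\tau)\le2e^{-0.01s\tau}\to0$. By Lemma \ref{l2} and a union bound, $p\max_i|A_{ii}|\le1.37\tau$ with probability tending to one. Since $1.37<\sqrt2$, we have $P(M=M^\circ>p\max_i|A_{ii}|/\sqrt2)\to1$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

By Theorem \ref{th1} it suffices to treat $M^*$. Write $s=s_*$ and $\beta_k=\lambda_k/\lambda_1$. We prove (a) in four steps.

\medskip\noindent{\it Step 1: $\rho^2/\lambda_1^2-z^2\to\infty$.}
Write $R_1^2/\lambda_1^2=g_{11}^2+S$ with $S=\sum_{k\ge2}\beta_k^2g_{1k}^2$. For fixed $C$ and $J$, (\ref{mills}) gives
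\[
pP(g_{11}^2+S>z^2+C)\ge Ee^{(S\wedge J-C)/2}-o(1).
\]
We have $\gamma\le\sum_{k\ge2}\beta_k^2/(1-\beta_2^2)$. Passing to subsequences, we may thus assume that $\sum\beta_k^2\to\infty$ or $\beta_2^2\to1$. In the first case $S\to\infty$ in probability, because $\var S\le2ES$. In the second case we use $S\ge\beta_2^2g_{12}^2$ and $Ee^{\zeta^2/2}=\infty$. In either case the right side eventually exceeds 1 if $J$ is large. This proves the claim, which implies
\begin{equation}\label{gap}
pP(|\lambda_1\zeta|\ge\rho_{-x})\to0\quad\text{for every fixed }x.
\end{equation}

\noindent{\it Step 2: $P(M^*\le t_u)\to0$ for every fixed $u$.}
Let $v_i=\D g_i/R_i$ and $\bar F(r)=P(R_1>r)$. Let $i_1,i_2,\dots$ list the indices $i\le p/2$ in decreasing order of $R_i$. For fixed $k$, the vector $(p\bar F(R_{i_m}))_{m\le k}$ converges in law to $(2\Gamma_m)_{m\le k}$. Also $\sup_m\Gamma_m/m<\infty$ almost surely. Given $\epsilon>0$, we can therefore choose $J\ge1$, independent of $k$, so that
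\begin{equation}\label{top}
p\bar F(R_{i_m})\le Jm\qquad(m\le k)
\end{equation}
holds with probability at least $1-\epsilon-o(1)$. By (\ref{S}), for large $p$ this event implies $R_{i_m}>\rho_{-x_m}$, where $x_m=1+\log(Jm)$.

The directions $v_{i_m}$ are separated. For fixed $C$, count the ordered pairs $i\ne j$ with
\[
p\bar F(R_i)\le Jk,\qquad R_j>\rho_{-x_k},\qquad|v_i^Tv_j|\ge1-C/z^2 .
\]
Such a pair has $|v_i^T\D g_j|\ge\rho_{-x_k-C}$. Given $g_i$, the variable $v_i^T\D g_j$ is centered normal with variance at most $\lambda_1^2$. By (\ref{gap}), the expected count tends to zero. So there is $C_p\to\infty$ such that, with probability at least $1-\epsilon-o(1)$, (\ref{top}) holds and $|v_{i_l}^Tv_{i_m}|\le1-C_p/z^2$ for all $l<m\le k$.

Condition on such values of $(g_i)_{i\le p/2}$. For $j>p/2$, let
\[
\mathcal E_{mj}=\{|v_{i_m}^Tg_j|>z+(u+x_m+1)/z\}.
\]
For large $p$, each of these events implies $M^*>t_u$. By (\ref{mills}), $pP(\mathcal E_{mj})\to e^{-u-2}/(Jm)$. On $\mathcal E_{lj}\cap\mathcal E_{mj}$, one of the two variables $(v_{i_l}\pm v_{i_m})^Tg_j/2$ exceeds $z+u/z$ in modulus. Both have variance at most $1-C_p/(2z^2)$, so the intersection has probability $o(1/p)$. Bonferroni's inequality and independence over $j$ now give
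\[
\limsup P(M^*\le t_u)\le\epsilon+\exp\Big(-\frac{e^{-u-2}}{2J}\sum_{m\le k}\frac1m\Big).
\]
Let $k\to\infty$ and then $\epsilon\to0$.

\medskip\noindent{\it Step 3: Poisson approximation.}
Call a sequence $t$ \emph{high} if, for every fixed $u$, eventually $t\ge t_u$. For high $t$ and fixed $x\ge0$ we have $d(t,\rho_x)\to0$. Use (\ref{bdry}), and then (\ref{poi}) and (\ref{S}) with $x\to\infty$, to get
\begin{equation}\label{high}
\mu(t,\rho_x)-\mu(t,\rho)\to0,\qquad P(M^*\le t)-e^{-\mu(t,\rho)}\to0 .
\end{equation}
By Step 2, some high sequence $t$ has $P(M^*\le t)\to0$, and hence $\mu(t,\rho)\to\infty$. Therefore $b$ is high and $P(M^*\le b)\to e^{-1}$. Lemma \ref{l1} then gives $b/\tau\to1$.

Next, $1=\mu(b,\rho)\le p^2e^{-b^2/(2\rho^2)}$, so $b\le2\rho\sqrt L$. Thus $1/s\le\tau/(2L)=O(\rho/z)$. Since $t_{u+1}-t_u=\rho/z$, the sequence $b+y/s$ is high for every fixed $y$.

\medskip\noindent{\it Step 4: $\mu(b+y/s,\rho)\to e^{-y}$.}
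Let $t=b+O(1/s)$, and fix $y\in\mathbb R$ and $0<\epsilon\le1/3$. Put
\[
\mathcal E=\{Y>t,\ R_1\le\rho,\ R_2\le\rho,\ |sR_1^2/Y-1|\le\epsilon\}.
\]
By symmetry and (\ref{tilt}),
\[
0\le\mu(t,\rho)-p(p-1)P(\mathcal E)\le\exp\{s\tau-st(1+\epsilon^2/4)\}\to0 .
\]
Keeping $g_1$ fixed, translate $g_2$ by $h=y\D g_1/(sR_1^2)$. This adds $y/s$ to $Y$. On $\mathcal E$ we have $s^2R_1^2\ge(1-\epsilon)st\ge L$ for large $p$, so $\|h\|\le|y|/\sqrt L$. Hence $R_2$ changes by at most $|\lambda_1|\|h\|\le2|y|\rho/z^2$. The Gaussian density is multiplied by
\[
\exp\{-yY/(sR_1^2)-\|h\|^2/2\}\ge\exp\{-y-2\epsilon|y|-y^2/(2L)\}.
\]
It follows that $\mu(t+y/s,\rho_{2|y|})\ge e^{-y-2\epsilon|y|-o(1)}\mu(t,\rho)-o(1)$. By (\ref{high}), and since $\epsilon$ is arbitrary,
\[
\mu(t+y/s,\rho)\ge\{e^{-y}-o(1)\}\mu(t,\rho)-o(1).
\]
Applying this to $(b,y)$ and to $(b+y/s,-y)$ proves the claim. With (\ref{high}), this proves (a).

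\medskip\noindent{\it Proof of (b).}
Replacing $g_i$ by ${\rm sign}(g_{i1})g_i$ does not change $M^*$. We may thus take $g_{i1}\ge0$, with the other coordinates still independent standard normal. Put
\[
x_i=(g_{i1}^2-z^2)/2,\qquad W_{ij}^{(p)}=\sum_{k\ge2}\beta_kg_{ik}g_{jk},\qquad
V_{ij}=|g_{i1}g_{j1}+W_{ij}^{(p)}|-z^2 .
\]
Then $M^*/|\lambda_1|-z^2=\max_{i<j}V_{ij}$. By (\ref{mills}), the $m$ largest $x_i$ converge jointly in law to $(-\log\Gamma_i)_{i\le m}$. For their indices, $g_{i1}g_{j1}=z^2+x_i+x_j+o_p(1)$.

The array $W^{(p)}$ is exchangeable and independent of $(x_i)$. Its finite-dimensional laws converge to those of $W_{ij}=\sum_{k\ge2}a_k\eta_{ik}\eta_{jk}+\sigma\xi_{ij}$. Indeed, let $k_p\to\infty$ so slowly that $\sum_{2\le k\le k_p}(\beta_k-a_k)^2\to0$. The other coefficients tend to zero uniformly, and the sum of their squares tends to $\sigma^2$. The products $g_{ik}g_{jk}$, $i<j$, are uncorrelated with unit variance, so Lindeberg's theorem applies to these terms. Consequently, the maximum of $V_{ij}$ over the top $m$ indices converges in law to
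\[
H_m=\max_{i<j\le m}\{W_{ij}-\log(\Gamma_i\Gamma_j)\}.
\]
Each $H_m$ has a continuous law, and $H_m\uparrow H$.

We show that the other pairs are negligible. Since $\gamma$ is bounded, there is $\vartheta>1$ with $\sup_pE\exp(\vartheta|W_{12}^{(p)}|)<\infty$. Also
\[
pP(x_1>x)\le C(1+|x|)e^{-x}\qquad(x\in\mathbb R).
\]
For $x\ge-z^2/4$ this follows from Mills' ratio. For smaller $x$ it follows from $P(x_1>x)\le e^{-z^2/2-x}$ and $p\le Cze^{z^2/2}$. Now $V_{ij}\le x_i+x_j+|W_{ij}^{(p)}|$. So, for integers $k,l$, the expected number of pairs with $x_i\in(-k-1,-k]$, $x_j\in(-l-1,-l]$ and $V_{ij}>y$ is at most
\[
Ce^{-\vartheta y}(1+|k|)(1+|l|)e^{-(\vartheta-1)(k+l)} .
\]
For fixed $y$ and $J'$, the sum over $k\ge J$ and $l\ge-J'$ tends to zero as $J\to\infty$. Moreover, $\limsup P(\max_ix_i>J')\le e^{-J'}$. For large $m$, all indices outside the top $m$ have $x_i\le-J$ with limiting probability close to one. Letting $m$, $J$ and $J'$ tend to infinity in this order gives $P(\max V_{ij}\le y)\to P(H\le y)$.

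For the tail, let $y\ge1$. The variable $W_{12}$ is symmetric, and $(\Gamma_1,\Gamma_2)$ has density at least $e^{-1}$ on $\{0<u<v<1\}$. Hence
\[
P(H>y)\ge\tfrac12P(\Gamma_1\Gamma_2<e^{-y})\ge(1+y)e^{-y}/(4e).
\]
The points $-\log\Gamma_i$ form a Poisson process with intensity $e^{-u}du$. Separating the event that one of them exceeds $y$,
\begin{align*}
P(H>y)&\le e^{-y}+\iint_{u,v\le y}e^{-u-v}P(W_{12}>y-u-v)\,du\,dv\\
&=e^{-y}+e^{-y}\int_{-y}^\infty(y+w)e^wP(W_{12}>w)\,dw\le Cye^{-y},
\end{align*}
because $Ee^{\vartheta|W_{12}|}<\infty$. Thus $H$ is finite and nondegenerate, and it is not Gumbel for any location and scale. If $\gamma\not\to\infty$, then (b) applies along a subsequence, and the convergence of types theorem excludes a Gumbel limit. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

Let $t^2=2\log\bar p-\log\log\bar p+x$. Then $t\sim2\sqrt L$ and $\mu_0=\binom p2P(|\zeta|>t)\to-\log G(x)$. By Theorem \ref{th1} it suffices to study $P(M^*\le t)$. Passing to subsequences, we may assume that one of the following cases holds.

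\medskip\noindent{\it Case 1: $\kappa L\ge c>0$, or $\lambda_1^2L\ge1/3$.}
Since $K(s)\ge s^2/2+\kappa s^4/4$,
\[
\frac\tau{\sqrt L}\ge\inf\Big\{\frac2a+\frac a2+\frac{\kappa La^3}4:\ 0<a<(\lambda_1^2L)^{-1/2}\Big\}.
\]
The function $2/a+a/2$ attains its minimum 2 only at $a=2$. So $\liminf\tau/t>1$, and $P(M^*\le t)\to0$ by Lemma \ref{l1}. This case cannot occur in (a), because $\lambda_1^4\le\kappa$.

\medskip\noindent{\it Case 2: $\kappa L\to0$ and $\lambda_1^2L\le1/3$.}
Take $r^2=7/4$. Lemma 1 of Laurent and Massart (2000) gives $P(R_1^2\ge1+2\sqrt{\kappa y}+2\lambda_1^2y)\le e^{-y}$. With $y=1.1L$, this shows that $pP(R_1>r)\to0$. Also $d(t,r)\le p^{-1/7+o(1)}$. By (\ref{poi}),
\[
P(M^*\le t)=e^{-\mu(t,r)}+o(1).
\]
We have $\mu(t,r)/\mu_0=E(\Pi\chi)$, where
\[
\Pi=\frac{P(|Y|>t\mid g_1)}{P(|\zeta|>t)},\qquad
\chi={\bf 1}(R_1\le r)\,P(R_2\le r\mid g_1,\ |Y|>t).
\]

First, $\chi\to1$ in probability. Indeed, $R_1\to1$ in probability, and $v=\D g_1/R_1$ satisfies $\|\D v\|=O_p(\sqrt\kappa)$, since $E\|\D^2g_1\|^2=\kappa$. Write $g_2=wv+g^\perp$ with $g^\perp\perp v$. Given $g_1$, the condition $|Y|>t$ affects only $w$, which is then $O_p(\sqrt L)$. The variable $\|\D g^\perp\|^2$ has conditional mean at most 1 and variance at most $2\kappa$. So under this conditioning $R_2\le|w|\|\D v\|+\|\D g^\perp\|\le1+o_p(1)$.

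Second, let $\Xi=2L(R_1^2-1)$. Then $\Pi$ is an increasing function of $\Xi$, and by Mills' ratio this function converges pointwise to the exponential function. Hence, for every $J$,
\begin{equation}\label{jen}
\liminf\mu(t,r)/\mu_0\ge\liminf Ee^{\Xi\wedge J}.
\end{equation}
The variable $\Xi/\sqrt{8\kappa L^2}$ has mean 0, variance 1 and fourth moment at most 15. Along a further subsequence it converges in law to some $\xi$ with mean 0 and variance 1, and $\kappa L^2\to\omega\in[0,\infty]$.

If $\omega=\infty$, the right side of (\ref{jen}) is at least $e^JP(\xi>0)$. So $\mu(t,r)\to\infty$, which proves (c). If $\omega<\infty$, letting $J\to\infty$ gives the lower bound $E\exp(\sqrt{8\omega}\,\xi)$. By strict convexity this exceeds 1 when $\omega>0$, which completes (b).

If $\omega=0$, the lower bound is 1. The normal hazard rate is at most $t+1$ on $[0,t]$, so $\Pi\le e^{C|\Xi|}$. Bernstein's inequality shows that $\Xi/\sqrt{8\kappa L^2}$ has uniformly exponential tails. Therefore $E\Pi\le1+o(1)$ and $\mu(t,r)/\mu_0\to1$, which proves (a). \hfill$\Box$

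\subsection{Proof of Theorem \ref{th4}}

Let $F_\D(x)=P_\D(T_M\le x)$, so that $P(T_M\le x\mid\mathcal I)=F_\D(x)$. Apply Theorem \ref{th3} to subsequences of nearly maximizing spectra. For every $x$ and $\epsilon>0$, this gives
\[
\limsup_p\ \sup_\D F_\D(x)\le G(x),\qquad
\limsup_p\ \sup_{\D:\,\kappa L^2\ge\epsilon}F_\D(x)<G(x).
\]
The first bound proves the claim about the size. Together, the two bounds show that $EF_\D(q_\alpha)\to G(q_\alpha)$ forces $P(\kappa L^2\ge\epsilon)\to0$. So (ii) implies (i).

Under (i), Theorem \ref{th3}(a) and the continuity of $G$ give $\sup_x|F_\D(x)-G(x)|\to0$ in probability. The expectation of this supremum bounds the expression in (iii), so (i) implies (iii). Finally, (iii) implies (ii) on taking $\mathcal E$ to be the whole space. \hfill$\Box$

\subsection{Proof of Theorem \ref{th5}}

{\it Necessity in (a).} We claim that $\kappa\ge1/(4n)$. If $n>p/2$, this follows from $\kappa\ge1/p$. Otherwise, as $\V$ has rank at most $n$, some $p-n$ eigenvalues of $\A$ share a value $-a$. The other $n$ sum to $(p-n)a$, so their squares sum to at least $(p-n)^2a^2/n\ge(p-n)a^2$. They thus carry at least half of $\sum\lambda_k^2=1$, and the Cauchy--Schwarz inequality proves the claim. By Theorem \ref{th4}, $T_{RM}\cd G$ implies $L^2/n\to0$.

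\medskip\noindent{\it Sufficiency in (a).} We show that $\kappa=O_p(1/n+1/p)$ as $n,p\to\infty$. Each $U_{ij}$ is uniform on the sphere, and $\B=\V-\I_p/p$. By the representation of Hoeffding (1963), $\B$ is an average of matrices distributed as $m^{-1}\sum_{l\le m}u_lu_l^T-\I_p/p$, where $m=\lfloor n/2\rfloor$ and the $u_l$ are independent and uniform on the sphere.

The vectors $\sqrt p\,u_l$ are isotropic and uniformly sub-Gaussian. By Theorem 4.6.1 of Vershynin (2018), $\|pm^{-1}\sum u_lu_l^T-\I_p\|_{\rm op}\le C\max(h,h^2)$ with probability at least $1-2e^{-y^2}$, where $h=(\sqrt p+y)/\sqrt m$. Integrating this bound and using convexity,
\begin{equation}\label{op}
E\|\B\|_{\rm op}^2\le Cn^{-1}(1/n+1/p).
\end{equation}

We next bound $\|\B\|_F$ from below. The vectors $U_{12},U_{13},U_{23}$ lie in a plane. The sum of their outer products has trace 3 and rank at most 2, so its squared Frobenius norm is at least $9/2$. By exchangeability, $E(U_{12}^TU_{13})^2\ge1/4$, whatever the radial law. For $p\ge8$ it follows that
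\[
E\|\B\|_F^2=\binom n2^{-1}\Big[1-\frac1p+2(n-2)\Big\{E(U_{12}^TU_{13})^2-\frac1p\Big\}\Big]\ge\frac1{2n}.
\]
Replacing one observation by an independent copy changes $\B$ to a matrix $\B'$, and $\B'-\B$ has nuclear norm at most $4/n$. Hence
\[
\big|\|\B'\|_F^2-\|\B\|_F^2\big|\le\frac4n\big(\|\B\|_{\rm op}+\|\B'\|_{\rm op}\big).
\]
The Efron--Stein inequality and (\ref{op}) give $\var\|\B\|_F^2\le Cn^{-2}(1/n+1/p)$. So $\|\B\|_F^2\ge1/(4n)$ with probability tending to one, and $\kappa\le\|\B\|_{\rm op}^2/\|\B\|_F^2=O_p(1/n+1/p)$. Now apply Theorem \ref{th4}.

\medskip\noindent{\it Part (b).} Let $\psi=\max_{k,l}|\Psi_{kl}|$. We can write $U_{12}=U=\bL^{1/2}u/\sqrt{1+\Delta}$, where $u$ is uniform on the sphere and $\Delta=u^T\bp u$. Since $\tr\bp=0$, we have $E\Delta^4\le C\|\bp\|_F^4/p^4$. The trace condition thus gives $E\Delta^2=O(1/n)$ and $p^2P(\Delta<-1/2)=O(1)$. From $E\{(1+\Delta)UU^T\}=\bL/p$ we obtain
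\[
E\B=\bp/p-E(\Delta UU^T).
\]
So $\|E\B\|_F=O(n^{-1/2})$. Hoeffding's representation gives $E\|\B-E\B\|_F^2\le1/m$, and hence $\|\B\|_F=O_p(n^{-1/2})$.

For each coordinate $U_k$ of $U$,
\[
E(pU_k^2)^2\le12\Lambda_{kk}^2+p^2P(\Delta<-1/2)=O\{(1+\psi)^2\}.
\]
By the Cauchy--Schwarz inequality, both the bias and the standard deviation of $pB_{kl}$, as an estimator of $\Psi_{kl}$, are $O\{(1+\psi)/\sqrt n\}=o(\psi)$. Taking an entry with $|\Psi_{kl}|=\psi$ gives $M\ge\psi\{1-o_p(1)\}/(\sqrt2\|\B\|_F)$. Therefore $M/\sqrt L\to\infty$ in probability. \hfill$\Box$

\subsection{Proof of Theorem \ref{th6}}

Take $\theta=0$ and $\V=\sum_i(X_i-\bar X)(X_i-\bar X)^T$. Let ${\bf C}_i=Z_iZ_i^T-\|Z_i\|^2\I_p/p$ and $\B_0=\sum_iw_i{\bf C}_i$. In both parts $Ew_1<\infty$, so $\|\B-\B_0\|_F\le n\|\bar X\|^2=O_p(p)$. The ${\bf C}_i$ are independent and centered, with $\|{\bf C}_i\|_F^2=(1-1/p)\|Z_i\|^4$ and $E\tr^2({\bf C}_1{\bf C}_2)=O(p^2)$.

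(a) In the expansion of $\|\B_0\|_F^2$, the diagonal terms sum to $\{1+o_p(1)\}np^2Ew_1^2$. The cross terms with $i<j$ are centered and uncorrelated, and they sum to $O_p(np)$. Also
\[
\|\B\|_{\rm op}\le\max_iw_i\,\Big\|\sum_iZ_iZ_i^T\Big\|_{\rm op}=O_p\big(n^{1+1/(2+\epsilon)}\big).
\]
So $\kappa\le\lambda_1^2=O_p(n^{-\epsilon/(2+\epsilon)})$, which gives (i).

(b) Here $P(w_1>x)\sim c_\nu x^{-\nu/2}$. Put $v_n=(c_\nu n)^{2/\nu}$. For fixed $k$, the $k$ largest values of $w_i/v_n$ converge jointly in law to $(\tilde\Gamma_l^{-2/\nu})_{l\le k}$. The corresponding vectors $Z_i/\sqrt p$ are asymptotically orthonormal. Their contribution to $\B_0/(pv_n)$ is therefore within $o_p(1)$, in Frobenius norm, of a matrix whose nonzero eigenvalues are these $k$ values.

Given the $w_i$, the rest of $\B_0/(pv_n)$ has expected squared Frobenius norm at most $2\sum w_i^2/v_n^2$, summed over the other indices. This sum tends to zero in probability as $n\to\infty$ and then $k\to\infty$, because
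\[
nv_n^{-2}E\{w_1^2{\bf 1}(w_1\le hv_n)\}\le Ch^{2-\nu/2}\qquad(h>0).
\]
By the Hoffman--Wielandt inequality, $(\lambda_k)_k$, padded with zeros, converges in law in $\ell^2$ to
\[
\Big(\sum_l\tilde\Gamma_l^{-4/\nu}\Big)^{-1/2}\big(\tilde\Gamma_k^{-2/\nu}\big)_{k\ge1}.
\]
By Skorokhod's representation we may take this convergence to be almost sure. Then, almost surely, $\gamma$ is eventually bounded and (\ref{sub}) holds with the stated $a_k$ and $\sigma=0$. Applying Theorem \ref{th2}(b) conditionally gives the limit law. Finally, $M/(2L)=|\lambda_1|+o_p(1)$ has an almost surely positive limit, so $T_M\to\infty$ in probability. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. {\it Ann. Probab.} 17, 9--25.
\item Cai, T. T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. {\it J. Multivariate Anal.} 107, 24--39.
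\item Demichel, Y., Fermin, A.-K. and Soulier, P. (2015). The diameter of an elliptical cloud. {\it Electron. J. Probab.} 20. arXiv:1407.6312.
\item Erd\H{o}s, L. and McKenna, B. (2024). Extremal statistics of quadratic forms of GOE/GUE eigenvectors. {\it Ann. Appl. Probab.} 34. arXiv:2208.12206.
\item Feng, L. and Liu, B. (2017). High-dimensional rank tests for sphericity. {\it J. Multivariate Anal.} 155, 217--233.
\item Heiny, J., Jiang, T., Pham, T. and Qi, Y. (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.
\item Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. {\it Ann. Appl. Probab.} 14, 865--880.
\item John, S. (1971). Some optimal multivariate tests. {\it Biometrika} 58, 123--127.
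\item Langsrud, \char31. (2005). Rotation tests. {\it Stat. Comput.} 15, 53--60.
\item Lata{\l}a, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. {\it Ann. Probab.} 27, 1922--1938.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} 28, 1302--1338.
\item Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. {\it Ann. Statist.} 30, 1081--1102.
\item Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. {\it J. Amer. Statist. Assoc.} 115, 393--402.
\item Matthews, P. C. and Rukhin, A. L. (1993). Asymptotic distribution of the normal sample range. {\it Ann. Appl. Probab.} 3, 454--466.
\item Meckes, E. S. and Meckes, M. W. (2020). Random matrices with prescribed eigenvalues and expectation values for random quantum states. {\it Trans. Amer. Math. Soc.} 373. arXiv:1711.02710.
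\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\item Wang, Q. and Yao, J. (2013). On the sphericity test with large-dimensional observations. {\it Electron. J. Stat.} 7, 2164--2192.
\item Zhao, P., Yang, W., Feng, L. and Wang, Z. (2024). Adaptive sphericity tests for high dimensional data. arXiv:2410.24094.
\item Zou, C., Peng, L., Feng, L. and Wang, Z. (2014). Multivariate sign-based high-dimensional tests for sphericity. {\it Biometrika} 101, 229--236.
\end{list}

\end{document}
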